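\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\smax}{smax}

\title{\bf Bandit Regret on Every Action Set:\\ Mirror Descent Is Minimax Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the regret of nonstochastic bandits depends on the structure of the losses within a round. For every compact action set in $\R^d$, and every horizon beyond a polynomial in $d$, we characterize up to a universal constant the minimax pseudo-regret for bounded affine losses chosen by a nonoblivious adversary. Earlier general bounds can be a factor $\sqrt d$ apart. The answer is the usual mirror descent bound, optimized over the regularizer and the sampling scheme. Equivalently, it is given by the largest variation of a martingale in the convex hull of the actions, measured through optimal designs. The characterization remains tight under a bound on the effective range, for any ellipsoid of losses under linear feedback, and for finite partial monitoring games with a symmetric loss set. For an arbitrary symmetric convex loss set, it is tight up to the type~2 constant.
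\end{abstract}

\section{Introduction}

Much of the work on nonstochastic bandits asks how a learner can profit from structure in the losses. A basic kind of structure ties together the losses of different actions in the same round. The losses may lie in a short interval, vary smoothly over a graph, or depend linearly on known features. Cesa-Bianchi and Shamir \cite{CS} studied the first two cases, and the third is the linear bandit problem. In each case the loss vector belongs to a known convex set, and one would like to read the best possible regret off this set.

With full information, this can be done: mirror descent with a suitable regularizer is always nearly optimal, and the rate is governed by martingale type \cite{SST}. With bandit feedback, the known answers were found one at a time, and they are delicate. A small effective range does not help \cite{GL}, although it does if the learner is given an ``anchor point'' \cite{CS}. Translating the action set can change the regret by a factor $\sqrt d$ \cite{Sh}. The dependence on $d$ for $\ell_p$ balls jumps at $p=2$ \cite{BCL}. For a general action set $\A$, the upper bound $\sqrt{dT\log|\A|}$ of \cite{BCK} is tight in the worst case, but this does not say whether it is tight for a given $\A$.

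In this paper we show that a single quantity determines the regret. Recall that mirror descent with regularizer $F$ maintains a point $x_t$, plays a random action with mean close to $x_t$, and forms an unbiased estimate $\widehat\theta_t$ of the loss. With step size $\eta$, its usual regret bound reads
\begin{equation}\label{eq:usual}
\frac{\sup F-\inf F}{\eta}+\eta\sum_{t=1}^T\E\|\widehat\theta_t\|^2_{\nabla^2F(x_t)^{-1}}+\text{(cost of exploration)}~.
\end{equation}
We prove that the infimum of this expression over all the design choices \emph{is} the minimax regret, up to a universal constant. This holds on every action set once $T$ exceeds a polynomial in $d$, and it extends to structured loss sets and general feedback. The infimum also has a dual form, as a supremum over martingales. Thus a tight upper bound can always be certified by one convex function, and a tight lower bound by one martingale.

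The main work is in the lower bound, where we turn an arbitrary learner into a regularizer. We consider the largest Bayesian regret that can be forced against a random comparator with mean $x$. This is a concave function of $x$. We show that, after averaging and smoothing, its curvature must control the variance term in Eq.~(\ref{eq:usual}). Otherwise, the dual of an optimal design problem would give the adversary a way to increase it.

We use pseudo-regret against nonoblivious adversaries, as in the monograph \cite{BC}. Our upper bound therefore also covers the oblivious adversaries of \cite{CS}, but our lower bound does not. We have not optimized the polynomial threshold on $T$, and we make no claim of computational efficiency.

Sec.~\ref{sec:setting} describes the setting, and Sec.~\ref{sec:main} gives the characterization. Sec.~\ref{sec:appl} applies it to the effective range and to smooth losses, including the question raised in the erratum of \cite{CS}. The proofs are in the appendices.

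\section{Setting and notation}\label{sec:setting}

The actions form a compact set $\A\subset\R^d$, whose convex hull $\X$ has nonempty interior. For $K$ arms, $\A$ is the vertex set of a simplex. The adversary has a compact set of outcomes $\Z\subset\R^k$. The loss of action $a$ under outcome $z$ is $\inner{Jz,a}$ plus a term that depends only on $z$, where $J$ is a known matrix. We write
\[
\Theta=\conv(J\Z)~,\qquad \|x\|=\max_{\theta\in\Theta}\inner{\theta,x}~,
\]
and scale the losses so that the \emph{effective range} $\epsilon=\max_{a,b\in\A}\|a-b\|$ lies in $(0,1]$.

In round $t$, the learner picks $A_t\in\A$ and the adversary simultaneously picks $z_t\in\Z$. Both may randomize, and the adversary knows the past. The learner observes only $\Phi_{A_t}z_t$, where each $\Phi_a$ is a known linear map. The minimax regret is
\[
R_T=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \max_{x\in\X}\ \E\left[\sum_{t=1}^T\inner{Jz_t,A_t-x}\right].
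\]
We treat two kinds of games together.
\begin{itemize}
\item In a \emph{convex game}, $\Z=-\Z$ is a convex body. We use coordinates in which its enclosing ellipsoid of least volume is the unit ball. By John's theorem, $\Z$ then contains the ball of radius $1/\sqrt k$.
\item In a \emph{finite game}, $\Z$ is the standard basis and $\Theta=-\Theta$. Each action has a partition of $\Z$, and reveals the cell containing $z_t$. An example is $K$ arms with binary losses and any feedback function.
\end{itemize}
In both cases the set $\N=\conv\{zz^\top:z\in\Z\}$ contains $I/k$ (by John's theorem, in the first case), and all its members satisfy $N\preceq I$. Only the kernel of $\Phi_a$ matters, so we take $\Phi_a$ to be an orthogonal projection. We assume that it is continuous in $a$, which is automatic for finite $\A$.

Let $\Pi$ be the projection onto the span of the ranges of the $\Phi_a$. We assume $J\Pi=J$, which says that loss differences can be estimated. We fix a distribution $p_0$ on $\A$ and a number $\chi\ge1$ such that $\E_{a\sim p_0}\Phi_a\succeq\Pi/\chi$. This number affects only lower-order terms.

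\emph{Bandit feedback} is the convex game in which $\Z$ is a set of affine functions $\ell:\A\to[-1,1]$, viewed inside its own span, and the learner observes $\ell(A_t)$. Here $k\le d+1$. If $\Z$ contains every function in its span that is bounded by $r$, then a Kiefer--Wolfowitz design $p_0$ gives $\chi\le k^2/r^2$.

Our last parameter measures how much Gaussian noise fits in $\Z$. For a finite game, set $\kappa=1$. For a convex game, let $\kappa\ge1$ be such that for every $N\in\N$ there is a centered Gaussian vector $\zeta$ with
\begin{equation}\label{eq:kappa}
\E\|\zeta\|_\Z^2\le\kappa^2\qquad\text{and}\qquad\Phi_a\Cov(\zeta)\Phi_a\succeq\Phi_aN\Phi_a\quad\text{for all }a\in\A~,
\end{equation}
where $\|\cdot\|_\Z$ is the norm with unit ball $\Z$. Under bandit feedback we can take $\kappa=1$ whenever the constant loss $1$ is allowed, by letting $\zeta$ be a Gaussian multiple of it. Under any feedback, the choice $\Cov(\zeta)=N$ lets us take $\kappa$ to be the Gaussian type~2 constant of $\|\cdot\|_\Z$. This is $1$ for an ellipsoid, and $O(\sqrt{\log(2m)})$ for a set defined by $m$ centered convex quadratic constraints.

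We write $|\cdot|$ for the Euclidean norm, $\|h\|_H^2=h^\top Hh$, and $\|\cdot\|_{\tr}$ for the sum of the singular values. The Bregman divergence of $f$ is $B_f(y,x)=f(y)-f(x)-\inner{\nabla f(x),y-x}$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

\section{Regret in terms of the best regularizer}\label{sec:main}

A \emph{$\gamma$-scheme at $x\in\X$} is a random pair $(A,G)$, consisting of an action and a $d\times k$ matrix, such that
\[
\|\E A-x\|\le\gamma\qquad\text{and}\qquad\E[G\Phi_A]=J~.
\]
Thus playing $A$ costs at most $\gamma$ more than playing $x$, and $G\Phi_Az$ is an unbiased estimate of $Jz$. For $H\succ0$, the best variance of such an estimate is
\[
v_\gamma(x,H)=\inf_{\gamma\text{-schemes at }x}\ \max_{z\in\Z}\ \E\|G\Phi_Az\|^2_{H^{-1}}~.
\]
Call a $C^2$ function $F$ on $\inte\X$ \emph{$\gamma$-admissible} if $\nabla^2F(x)\succ0$ and $v_\gamma(x,\nabla^2F(x))\le1$ for all $x\in\inte\X$. Define
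\[
\Lambda_\gamma^2=\inf\{\sup F-\inf F: F\text{ is $\gamma$-admissible}\}~,\qquad
\Psi_T=\min\Big\{T,\ \inf_{\gamma>0}\big(\gamma T+\Lambda_\gamma\sqrt T\big)\Big\}~.
\]
Up to a constant, $\Psi_T$ is the optimized form of Eq.~(\ref{eq:usual}). The admissible functions form a convex set (Lemma~\ref{l:basic}), so $\Lambda_\gamma^2$ is the value of a convex program. Our bounds also involve a lower-order term
\[
E_T=O\big(\chi k^5d^{15}\log^9(eT)\big)~,
\]
which is specified in Eq.~(\ref{eq:params}). It does not depend on the number of actions.

\begin{theorem}\label{th:upper}
In every convex or finite game, $R_T\le36\,\Psi_T+3E_T$. This is achieved by lazy mirror descent (follow the regularized leader), with a fixed regularizer on $\X$ and unbiased linear loss estimates.
\end{theorem}

An admissible function may have a rapidly oscillating Hessian, so the standard analysis does not apply to it directly. The proof first smooths it, at a scale adapted to the boundary of $\X$.

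\subsection{Related work}

The closest result is the universality of mirror descent under full information, due to Srebro, Sridharan and Tewari \cite{SST}, who build on Pisier \cite{Pi}. The idea of obtaining a regularizer from a value function comes from these works. Under bandit feedback the regularizer and the exploration must be chosen together, and the learner controls what it observes.

For linear bandits, general upper bounds appear in \cite{AHR,BCK,Wei}. Rates for particular sets include the simplex \cite{AB}, Euclidean and $\ell_p$ balls \cite{BCK,Sh,BCL,Ma}, and $m$-sets \cite{BCC}.

For general feedback, the classification of finite games \cite{BFPRS} and the generalized information ratio \cite{La} determine the exponent of $T$, but not the dependence on the game. Lattimore and Gy\"orgy \cite{LG} show that a bound on the information ratio for a given regularizer yields a bound for mirror descent. This leaves open whether some regularizer on $\X$ is optimal. The decision-estimation coefficient gives both upper and lower bounds \cite{FRSS}, but the gap between them involves $\log|\A|$, which is of order $d$ for many action sets. We know of no earlier general characterization that avoids a gap polynomial in the dimension.

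\subsection{Lower bound}

Our main result says that no learner can do substantially better.

\begin{theorem}\label{th:lower}
In every convex or finite game, $\Psi_T\le19\max\{2560\,\kappa R_T,\ E_T\}$.
\end{theorem}

In the proof, the comparator is a martingale drawn before the game, and each of its increments governs a block of rounds. During a block, the mean loss favors the part of the increment that the learner has \emph{not yet inferred}. The learner cannot exploit this part, since it has conditional mean zero. The learner can only shrink it by exploring, and a fixed loss vector, obtained as a Lagrange multiplier, charges for the exploration.

Subtracting the receiver's current estimate is the idea behind Schalkwijk--Kailath coding \cite{SK}. Concave value functions of a belief go back to Aumann and Maschler \cite{AM}, and hiding losses behind common noise is as in \cite{Sh,GL}.

By Jensen's inequality, an admissible $F$ satisfies $h^\top\nabla^2F(x)h\ge\|h\|^2$ for all $h$. Hence $\Lambda_\gamma^2\ge\epsilon^2/8$, and $\Psi_T$ dominates $E_T$ once $T$ is polynomially large. This gives the following.

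\begin{corollary}\label{cor:main}
If $T$ exceeds a fixed polynomial in $d,k,\chi$ and $1/\epsilon$, then $\Psi_T/\kappa\lesssim R_T\lesssim\Psi_T$. In particular, $R_T\asymp\Psi_T$ in each of the following cases, on every action set:
\begin{enumerate}
\item bandit feedback, with any symmetric convex set of losses that contains the constant $1$;
\item any linear feedback, when $\Z$ is an ellipsoid;
\item any finite game.
\end{enumerate}
\end{corollary}

We do not know whether the factor $\kappa$ is needed for other convex games. A characterization for oblivious adversaries also remains open.

\subsection{A martingale formula}

A \emph{walk} is a finite sequence $X_{j+1}=X_j+V_j\sigma_j$ that stays in $\inte\X$. Here $X_0$ is fixed, the $\sigma_j$ are independent and uniform on $\{-1,1\}^d$, and each $d\times d$ matrix $V_j$ is determined by the past. Define
\[
W_\gamma(x,V)=\inf\{\tr(V^\top HV):v_\gamma(x,H)\le1\}~,\qquad
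M_\gamma=\sup_{\text{walks}}\E\sum_jW_\gamma(X_j,V_j)~.
\]

\begin{theorem}\label{th:dual}
For every $\gamma>0$, we have $2\Lambda_\gamma^2\le M_\gamma\le171\,\Lambda_\gamma^2$.
\end{theorem}

To prove a lower bound on the regret, it therefore suffices to exhibit a walk. No further information-theoretic argument is needed.

\section{Effective range and smooth losses}\label{sec:appl}

We first consider linear bandits without side information, where $W_\gamma$ is explicit.

\begin{corollary}\label{cor:range}
Consider bandit feedback on any compact $\A$, with all affine losses that take values in $[-1,1]$ and have effective range at most $\epsilon\le1$. If $T\ge\mathrm{poly}(d/\epsilon)$, then
\[
R_T\asymp\inf_{\delta>0}\Big\{\epsilon\delta T+\sqrt{T\,M_\delta(\A)}\Big\}~,\qquad
M_\delta(\A)=\sup_{\text{walks}}\E\sum_j\inf_p\big\|\Cov(p)^{-1/2}V_j\big\|_{\tr}^2~,
\]
where $p$ ranges over the nondegenerate distributions on $\A$ with mean in $X_j+\delta(\X-\X)$.
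\end{corollary}

So a small effective range only makes exploration cheaper. For finite $\A$, the upper bound of \cite{BCK} implies that $\sup_\delta M_\delta(\A)$ is finite. The long-run regret is then of order $\sqrt{T\sup_\delta M_\delta(\A)}$ for every $\epsilon$. For nonoblivious adversaries, this extends the impossibility result of \cite{GL} from the simplex to all finite action sets.

As an example, suppose that in each round the learner chooses one of several unrelated linear bandit problems, and then an action in it.

\begin{corollary}\label{cor:balls}
In the setting of Corollary~\ref{cor:range}, let $\A$ be a union of Euclidean balls of dimensions $r_1,\dots,r_m\ge2$, lying in independent affine subspaces. Then $R_T\asymp\sqrt{(r_1^2+\dots+r_m^2)\,T\log T}$.
\end{corollary}

Finally, let $L$ be the Laplacian of a connected graph on $K$ arms, and let the loss vectors be constrained only by $\ell^\top L\ell\le C^2$. The erratum of \cite{CS} asks whether some anchored bandit setting allows regret of order $C\sqrt{T/\lambda_2(L)}$, where $\lambda_2$ is the second-smallest eigenvalue. The answer depends on the anchor.

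\begin{corollary}\label{cor:lap}
Let $T\ge\mathrm{poly}(K)$. If the average loss over the arms is revealed after each round, then $R_T\lesssim C\sqrt{T\log K/\lambda_2(L)}$. If instead the loss of a fixed arm $j$ is revealed, then
\[
C\sqrt{T/\mu_j}\ \lesssim\ R_T\ \lesssim\ C\sqrt{T\log K/\mu_j}~,
\]
where $\mu_j$ is the smallest eigenvalue of $L$ with row and column $j$ deleted.
\end{corollary}

On the complete graph $\lambda_2(L)=K$ and $\mu_j=1$, so the two anchors lead to polynomially different regrets.

\appendix

\section{Preliminary lemmas}

\subsection{Sampling schemes}

Clearly $v_\gamma(x,H)$ is nonincreasing in $\gamma$ and in $H$, and $v_\gamma(x,sH)=v_\gamma(x,H)/s$.

\begin{lemma}\label{l:basic}
(a) If $x=sy+(1-s)y'$ with $y,y'\in\X$ and $s\in(0,1]$, then $v_{s\gamma}(x,H)\le v_\gamma(y,H)/s$. In particular, $v_\gamma(x,H)\le2v_\gamma(y,H)$ whenever $y$ and $2x-y$ lie in $\X$.

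(b) The sublevel sets of $v_\gamma(x,\cdot)$ are convex.

(c) $v_\gamma\big(x,(H_1^{-1}+H_2^{-1})^{-1}\big)\le2v_\gamma(x,H_1)+2v_\gamma(x,H_2)$.
\end{lemma}

\begin{proof}
(a) With probability $s$, use a scheme at $y$ and divide its estimate by $s$. Otherwise, play a random action with mean $y'$ and estimate zero.

(b) Given a convex combination $\sum_iw_iH_i$, use coordinates in which it equals $I$. Since $t^{-1/2}\ge(3-t)/2$, the matrix $S=\sum_iw_iH_i^{-1/2}$ satisfies $S\succeq I$. With probability $w_i$, use a scheme for $H_i$ and replace its estimate $\widehat\theta_i$ by $S^{-1}H_i^{-1/2}\widehat\theta_i$. The result is unbiased, and its Euclidean norm is at most $\|\widehat\theta_i\|_{H_i^{-1}}$.

(c) Use coordinates in which $H_1^{-1}+H_2^{-1}=I$. Pick $i\in\{1,2\}$ uniformly and output $2H_i^{-1}\widehat\theta_i$. This is unbiased, and its Euclidean norm is at most $2\|\widehat\theta_i\|_{H_i^{-1}}$.
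\end{proof}

Let $\N'=\{(N+I/k)/2:N\in\N\}\subseteq\N$. For $N\in\N'$, let $I_N(a)$ be the pseudoinverse of $\Phi_aN\Phi_a$. This is the information carried by $\Phi_az$ under Gaussian noise of covariance $N$. It satisfies
\begin{equation}\label{eq:IN}
\Phi_a\preceq I_N(a)\preceq2k\Phi_a~,\qquad\Phi_aNI_N(a)=\Phi_a~,\qquad I_N(a)NI_N(a)=I_N(a)~.
\end{equation}
For a distribution $p$ on $\A$, write $\bar p$ for its mean and $Q_{p,N}=\E_{a\sim p}I_N(a)$. Negative powers of these matrices are taken on the range of $\Pi$, and are zero on its complement. The next lemma provides a scheme for the learner and a multiplier for the adversary.

\begin{lemma}\label{l:design}
Let $x\in\X$, $H\succ0$ and $\gamma\in(0,1/2]$. There are $N\in\N'$ and a distribution $p$ such that $Q=Q_{p,N}\succeq\gamma\Pi/\chi$ and the following hold, where $P=Q^{-1/2}J^\top H^{-1}JQ^{-1/2}$ and $\alpha=\tr P$.

(a) $\alpha\le2v_\gamma(x,H)$.

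(b) Some $2\gamma$-scheme at $x$ has an estimate $\widehat\theta$ with $\E\|\widehat\theta\|_{H^{-1}}^2\le2\alpha$ and $\|\widehat\theta\|_{H^{-1}}^2\le4k^2\chi\alpha/\gamma$, for every $z\in\Z$.

(c) Let $q(a)=\tr\big(PQ^{-1/2}I_N(a)Q^{-1/2}\big)$. There is $\theta\in\Theta$ such that $q(a)\le\alpha\big(4+2\inner{\theta,a-y}/\gamma\big)$ for all $a\in\A$ and all $y$ with $2x-y\in\X$.
\end{lemma}

\begin{proof}
We use the Gauss--Markov inequality. If $(A,G)$ is a scheme with $A\sim p'$, and $Q'\succeq Q_{p',N}$ has the same range as $\Pi$, then
\begin{equation}\label{eq:GM}
\E[G\Phi_AN\Phi_AG^\top]\succeq JQ'^{-1}J^\top~.
\end{equation}
To see this, set $S=G\Phi_A-JQ'^{-1}I_N(A)$ and expand $\E[SNS^\top]\succeq0$ using Eq.~(\ref{eq:IN}). Equality holds if $Q'=Q_{p',N}$ and $G=JQ'^{-1}I_N(A)$.

Let $\mathcal P=\{(1-\gamma)p'+\gamma p_0:\|\bar p'-x\|\le\gamma\}$, a weakly compact convex set. On $\mathcal P\times\N'$ we have $Q_{p,N}\succeq\gamma\Pi/\chi$. The function $\tr(H^{-1}JQ_{p,N}^{-1}J^\top)$ is continuous there, and convex in $p$. It is concave in $N$, because Eq.~(\ref{eq:GM}) expresses it as a minimum of linear functions. Let $(p,N)$ be a saddle point. Its value is $\alpha$.

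(a) Given a $\gamma$-scheme with $A\sim p'$, let $p''=(1-\gamma)p'+\gamma p_0$ and apply Eq.~(\ref{eq:GM}) with $Q'=2Q_{p'',N}$. Since $N\in\N$, the worst-case variance of the scheme is at least $\frac12\tr(H^{-1}JQ_{p'',N}^{-1}J^\top)\ge\alpha/2$.

(b) Take $A\sim p$ and $G=JQ^{-1}I_N(A)$. This is a $2\gamma$-scheme at $x$. First-order optimality in $N$ gives $\E\tr(H^{-1}GN'G^\top)\le\alpha$ for all $N'\in\N'$. The choice $N'=(zz^\top+I/k)/2$ proves the first bound. For the second, $P\preceq\alpha I$ gives $\|Gz\|_{H^{-1}}^2\le\alpha|Q^{-1/2}I_N(A)z|^2\le4k^2\chi\alpha/\gamma$.

(c) First-order optimality in $p$ gives $\E_{p''}q\le\alpha$ for all $p''\in\mathcal P$. As $q\ge0$, we get $\E_{p'}q\le2\alpha$ whenever $\|\bar p'-x\|\le\gamma$. Any other $p'$ can be mixed, with weight $\gamma/\|\bar p'-x\|$, with a distribution of mean $x$. Therefore $\E_{p'}q\le2\alpha(1+\|\bar p'-x\|/\gamma)$ for all $p'$. By the minimax theorem, some $\theta\in\Theta$ satisfies
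\[
0\le q(a)\le2\alpha\big(1+\inner{\theta,a-x}/\gamma\big)\qquad\text{for all }a\in\A~.
\]
If $\alpha=0$ we are done. Otherwise, the affine function on the right is nonnegative at $2x-y\in\X$. So $\inner{\theta,y-x}\le\gamma$, and the claim follows.
\end{proof}

\subsection{Smoothing a convex function}

Let $T\ge2$. Let $\beta$ be a $d$-self-concordant barrier for $\X$ \cite{NN,LY}, with minimum value $\beta(x_0)=0$. Write $\|h\|_x=\|h\|_{\nabla^2\beta(x)}$ and $\X'=(1-1/T)\X+x_0/T$. We use three standard facts \cite{NN}, where $x\in\inte\X$ and $r=\|y-x\|_x$:
\begin{itemize}
\item If $r<1$, then $y\in\inte\X$ and $(1-r)\|h\|_x\le\|h\|_y\le\|h\|_x/(1-r)$.
\item $B_\beta(y,x)\ge r-\log(1+r)$ for all $y\in\inte\X$.
\item $\beta\le\Gamma$ on $\X'$, where $\Gamma=d\log(eT)$.
\end{itemize}
Let $F:\inte\X\to[0,D]$ be convex, with $D>0$. For a small universal constant $c_0>0$, set
\begin{equation}\label{eq:params}
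\lambda=\frac D\Gamma~,\qquad\tau=\frac1{200\Gamma}~,\qquad\rho=\frac{c_0}{d^3\Gamma^4}~,\qquad E_T=\frac{1024\,\chi k^5\Gamma}{\rho^2}~.
\end{equation}
Let $\omega_1,\omega_2,\dots$ be independent, with a fixed smooth even density supported in $[-1,1]$, and let $\omega=(\omega_1,\dots,\omega_d)$. For a center $c\in\inte\X$, define
\[
Y_{c,x}=(1-\tau)x+\tau\Big(c+\frac{\nabla^2\beta(c)^{-1/2}\omega}{2\sqrt d}\Big)~,\qquad f_c(x)=\E F(Y_{c,x})~,\qquad g_c=f_c+2\lambda\beta-\lambda B_\beta(\cdot,c)~.
\]
Both functions are smooth and convex on $\inte\X$, and $\nabla^2g_c=\nabla^2f_c+\lambda\nabla^2\beta$. We say that $x$ is \emph{near} $c$ if $\|x-c\|_c\le1/4$. The next lemma glues the $g_c$ together by a smoothed maximum, in the manner of Richberg \cite{Ri}. Adding a barrier for stability follows \cite{BCL}.

\begin{lemma}\label{l:smooth}
(a) If $x$ is near $c$, then $\|Y_{c,x}-x\|_x\le\tau$. Moreover, $\frac12\nabla^2g_c(x)\preceq\nabla^2g_c(y)\preceq\frac32\nabla^2g_c(x)$ whenever $\|y-x\|_x\le\rho$.

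(b) Suppose that $v_\gamma(x,\nabla^2g_c(x))\le8$ whenever $x$ is near $c$. Then there is a smooth convex $\widetilde F$ on $\inte\X$ whose values on $\X'$ differ by at most $4D$, with the following property. For each $x\in\X'$ there is $H\succeq\lambda\nabla^2\beta(x)$ such that $v_\gamma(x,H)\le8$ and
\[
B_{\widetilde F}(y,x)\ge\tfrac14\|y-x\|_H^2\qquad\text{whenever }\|y-x\|_x\le\rho~.
\]
\end{lemma}

\begin{proof}
(a) The norms at $x$ and $c$ agree within a factor $4/3$. Hence $\|Y_{c,x}-x\|_x\le\frac43\tau(\frac14+\frac12)=\tau$. By differentiating the smoothing density, the third derivative of $f_c$ is $O(Dd^3/\tau^3)=O(\lambda d^3\Gamma^4)$ in the norm $\|\cdot\|_c$. So for small $c_0$, each of $\nabla^2f_c$ and $\lambda\nabla^2\beta$ changes by at most $\frac\lambda4\nabla^2\beta(x)$ between $x$ and $y$. The claim follows since $\nabla^2g_c(x)\succeq\lambda\nabla^2\beta(x)$.

(b) Let $F^+=F+2\lambda\beta$. Convexity gives $f_c\le F+\tau D$, and Jensen's inequality gives $f_c(c)\ge F(c)$. Therefore
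\[
g_c\le F^++\tau D-\lambda B_\beta(\cdot,c)\qquad\text{and}\qquad g_c(c)\ge F^+(c)~.
\]
By compactness, there are centers $c_1,\dots,c_m$ with $\max_ig_{c_i}\ge F^+-\tau D$ on $\X'$. Define
\[
\smax(t_1,\dots,t_m)=\E\max_i\,(t_i+\tau D\omega_i/2)~,\qquad\widetilde F=\smax(g_{c_1},\dots,g_{c_m})~.
\]
The function $\smax$ is smooth, convex and nondecreasing. Its gradient is a probability vector supported on the indices with $t_i\ge\max_jt_j-\tau D$. On $\X'$ we have $0\le F^+\le3D$ and $|\widetilde F-F^+|\le2\tau D$, which gives the bound $4D$.

Fix $x\in\X'$, and let $w$ be the gradient of $\smax$ at $(g_{c_i}(x))_i$. If $w_i>0$, then
\[
B_\beta(x,c_i)\le3\tau D/\lambda=3/200<1/4-\log(5/4)~,
\]
so $x$ is near $c_i$. Let $H=\sum_iw_i\nabla^2g_{c_i}(x)$. Lemma~\ref{l:basic}(b) gives $v_\gamma(x,H)\le8$. Convexity of $\smax$ gives $B_{\widetilde F}(y,x)\ge\sum_iw_iB_{g_{c_i}}(y,x)$, and by part (a) this is at least $\frac14\|y-x\|_H^2$.
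\end{proof}

\section{Proof of Thm.~\ref{th:upper}}

Let $F$ be $\gamma$-admissible with values in $[0,D]$. Increasing $\gamma$ preserves admissibility, and $R_T\le T$ always. So it suffices to prove
\[
R_T\le36\sqrt{DT}+2\gamma T+1\qquad\text{when }E_T/T\le\gamma\le1/2~.
\]
If $x$ is near $c$, then $2x-Y_{c,x}\in\X$ and $\nabla^2f_c(x)=(1-\tau)^2\E\nabla^2F(Y_{c,x})$. Parts (a) and (b) of Lemma~\ref{l:basic} give $v_\gamma(x,\nabla^2g_c(x))\le2/(1-\tau)^2\le8$. Hence Lemma~\ref{l:smooth}(b) provides a function $\widetilde F$.

Let $\eta=\sqrt{D/T}$, and let $x_t$ minimize $\eta\sum_{s<t}\inner{\widehat\theta_s,x}+\widetilde F(x)$ over $\X'$. Let $H_t$ be the matrix that Lemma~\ref{l:smooth}(b) gives at $x_t$. The learner obtains $A_t$ and $\widehat\theta_t$ from the scheme of Lemma~\ref{l:design}(b) for $(x_t,H_t)$, where $\alpha\le16$. Writing $b_t=\|\widehat\theta_t\|_{H_t^{-1}}$, we have $\E b_t^2\le32$ and $b_t^2\le64k^2\chi/\gamma$. Since $\gamma T\ge E_T$, the latter implies $4\eta b_t\le\rho\sqrt\lambda$.

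The standard bound for follow the regularized leader \cite[Theorem 28.5]{LS} gives, for $x\in\X'$,
\[
\sum_{t=1}^T\inner{\widehat\theta_t,x_t-x}\le\frac{4D}\eta+\sum_{t=1}^T\max_{y\in\X'}\Big\{\inner{\widehat\theta_t,x_t-y}-\frac1\eta B_{\widetilde F}(y,x_t)\Big\}~.
\]
The expression in braces is concave in $y$ and vanishes at $x_t$. Let $r=\|y-x_t\|_{H_t}$. If $r\le\rho\sqrt\lambda$, then $\|y-x_t\|_{x_t}\le\rho$, and the expression is at most $b_tr-r^2/(4\eta)\le\eta b_t^2$. It is nonpositive at $r=\rho\sqrt\lambda$, and by concavity also for larger $r$. The expectation of the right-hand side is therefore at most $4D/\eta+32\eta T=36\sqrt{DT}$.

The estimates are unbiased. Playing $A_t$ instead of $x_t$ costs at most $2\gamma$ per round, and moving the comparator into $\X'$ costs at most $1$ in total. \qed

\section{Proof of Thm.~\ref{th:lower}}

We first show that the adversary can hide a small signal behind noise.

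\begin{lemma}\label{l:noise}
Let $N\in\N'$ and $\theta_0\in\Theta/2$. There are laws $P_u$ on $\Z$, indexed by $u\in\R^k$ with $|u|\le1/(32k^{3/2})$, such that $\E_{P_u}Jz=\theta_0+Ju$. For each $a$, the feedback $\Phi_az$ is a fixed function of a random variable whose Fisher information about $u$ is at most $(32\kappa)^2I_N(a)$.
\end{lemma}

\begin{proof}
\emph{Convex games.} Write the vector in Eq.~(\ref{eq:kappa}) as $Sg$, where $g$ has the standard Gaussian density $\varphi$ on $\R^k$. The seminorm $h(g)=\|Sg\|_\Z/\kappa$ satisfies $\E h^2\le1$. It is a maximum of linear functions, each of variance at most $1$, so it is $1$-Lipschitz. Let $\psi=\max\{2-h,0\}$, and let $\widetilde g$ have density $\psi^2\varphi/\E\psi^2$. Jensen's inequality gives $\E\psi^2\ge1$. So the Fisher information of $\widetilde g$ for shifts along a unit vector $e$ is at most
\[
\E\big(2\partial_e\psi(g)-\inner{e,g}\psi(g)\big)^2\le16~.
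\]
Choose $z_0\in\Z/2$ with $Jz_0=\theta_0$, and set $z=z_0+u+S\widetilde g/(8\kappa)$. Each of the last two terms lies in $\Z/4$, so $z\in\Z$. The mean is correct because $\widetilde g$ is symmetric.

Let $S_a$ be the pseudoinverse of $\Phi_aS$. Eq.~(\ref{eq:kappa}) gives $\Phi_aSS_a=\Phi_a$ and $S_a^\top S_a\preceq I_N(a)$. So $\Phi_az$ is a function of $\widetilde g+8\kappa S_au$, whose Fisher information is at most $16(8\kappa)^2I_N(a)$.

\emph{Finite games.} Here $N=\mathrm{diag}(\nu)$ for a distribution $\nu$ with entries at least $1/(2k)$. Also, $e^\top I_N(a)e=\sum_Se(S)^2/\nu(S)$, where $S$ runs over the cells for $a$ and $e(S)=\sum_{i\in S}e_i$. Choose distributions $\nu',\nu''$ with $J\nu'=-J\nu$ and $J\nu''=2\theta_0$. Let $\nu_0=(\nu+\nu')/2$, and set
\[
P_u=\tfrac12\nu''+\big(\tfrac12-\mathbf 1^\top u\big)\nu_0+u~.
\]
Its entries sum to $1$, and $P_u\ge\nu_0/4\ge\nu/8$. Its mean loss is correct because $J\nu_0=0$. The Fisher information of the feedback along $e$ is
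\[
\sum_S\frac{\big(e(S)-(\mathbf 1^\top e)\nu_0(S)\big)^2}{P_u(S)}\le16\sum_S\frac{e(S)^2}{\nu(S)}+8(\mathbf 1^\top e)^2\le24\,e^\top I_N(a)e~,
\]
where the last step uses the Cauchy--Schwarz inequality.
\end{proof}

A \emph{prior} is a finitely supported distribution over pairs consisting of a randomized adversary and a comparator $X\in\X$. The pair is drawn before the game. Define
\[
U_t(x)=\sup_{\text{priors with }\E X=x}\ \inf_{\text{learner}}\ \E\sum_{s=1}^t\inner{Jz_s,A_s-X}~.
\]
Mixing priors shows that $U_t$ is concave. Since $0\in\Theta$, an adversary can fill any round with losses of mean zero. Hence $0\le U_t\le R_T$ for $t\le T$.

The key lemma shows that a large variance forces curvature in $U$.

\begin{lemma}\label{l:block}
Let $\gamma\le1/2$, let $n\ge4k^4\chi/\gamma$ be an integer, and suppose that $v_{2\gamma}(x,H)\ge2$. Then there is a $d\times k$ matrix $V$ with $\tr(V^\top HV)\le\gamma^2n$ such that
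\[
U_{t+n}(y)\ge\frac{\gamma n}{640\kappa}+\E U_t(y+V\sigma)
\]
for all $t\ge0$ and all $y$ with $2x-y\in\X$ and $y+V\{-1,1\}^k\subseteq\X$. Here $\sigma$ is uniform on $\{-1,1\}^k$.
\end{lemma}

\begin{proof}
Take $N,Q,P,q,\theta$ from Lemma~\ref{l:design}. Part (b) of that lemma shows that $\alpha\ge1$. Replacing $H$ by $\alpha H$ only strengthens the claim, so we may assume $\alpha=\tr P=1$. Set
\[
V=\gamma\sqrt n\,H^{-1}JQ^{-1/2}~,\qquad b=\frac1{32\kappa\sqrt n}~,\qquad\theta_0=\frac\theta{16\pi^4\kappa}~.
\]
Then $\tr(V^\top HV)=\gamma^2n$.

\emph{The prior.} Let $\xi\in[-1,1]^k$ have independent coordinates with density $\cos^2(\pi s/2)$. This density has Fisher information $\pi^2$. Round the coordinates independently to signs $\sigma$ with $\E[\sigma\mid\xi]=\xi$, so that $\sigma$ is uniform. Given $\sigma$, draw the comparator $X$ and the adversary for the last $t$ rounds from a nearly optimal prior for $U_t(y+V\sigma)$. Then $\E[X\mid\xi]=y+V\xi$ and $\E X=y$. This prior is finitely supported, since we can draw $\sigma$ first and regard $\xi$ as internal randomness of the adversary.

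In round $s\le n$, let $\widehat\xi_s$ be the posterior mean of $\xi$ given the earlier actions and feedback. The adversary computes it by Bayes' rule, which does not involve the learner's strategy. It then draws $z_s$ from the law $P_{u_s}$ of Lemma~\ref{l:noise}, where
\[
u_s=-b\,Q^{-1/2}(\xi-\widehat\xi_s)~.
\]
This is allowed, because $|u_s|\le2b\sqrt{k\chi/\gamma}\le1/(32k^{3/2})$.

Conditioning on $\sigma$ and the first $n$ rounds shows that the last $t$ rounds contribute at least $\E U_t(y+V\sigma)$, up to an arbitrarily small error. It remains to bound the regret in the first $n$ rounds. We may fix the learner's random seed.

\emph{Regret in one round.} Let $\Sigma_s=\E[(\xi-\widehat\xi_s)(\xi-\widehat\xi_s)^\top]$. Given the learner's information, $u_s$ has mean zero. Therefore
\begin{equation}\label{eq:round}
\E\inner{Jz_s,A_s-X}=\E\inner{\theta_0+Ju_s,\ A_s-y-V\xi}=\E\inner{\theta_0,A_s-y}+\frac\gamma{32\kappa}\tr(P\Sigma_s)~.
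\end{equation}

\emph{The remaining uncertainty.} We bound $\Sigma_s$ by the van Trees argument \cite{GiL}. Consider the joint density of $\xi$ and the variables of Lemma~\ref{l:noise} for the rounds before $s$. These variables determine the actions and the posterior means. The density has a Lipschitz square root in $\xi$, and vanishes on the boundary of the cube. Let $S$ be the gradient of its logarithm in $\xi$. Integration by parts gives $\E[(\xi-\widehat\xi_s)S^\top]=-I$. The contributions to $S$ of the prior and of the successive rounds are martingale differences, so
\[
\E[SS^\top]\preceq\pi^2I+\frac1n\sum_{i=1}^n\E\big[Q^{-1/2}I_N(A_i)Q^{-1/2}\big]~.
\]
Expanding the second moment of $\xi-\widehat\xi_s+S/\pi^2$ gives $\Sigma_s\succeq2\pi^{-2}I-\pi^{-4}\E[SS^\top]$. Let $\Delta=\sum_{i\le n}\E\inner{\theta,A_i-y}$. Taking the trace against $P$ and using Lemma~\ref{l:design}(c), we get
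\[
\tr(P\Sigma_s)\ge\frac1{\pi^2}-\frac1{\pi^4n}\sum_{i=1}^n\E q(A_i)\ge\frac1{\pi^2}-\frac4{\pi^4}-\frac{2\Delta}{\pi^4\gamma n}~.
\]
Now sum Eq.~(\ref{eq:round}) over $s\le n$. By the choice of $\theta_0$, the terms in $\Delta$ cancel. What remains is at least $\frac{\gamma n}{32\kappa}(\pi^{-2}-4\pi^{-4})\ge\frac{\gamma n}{640\kappa}$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:lower}]
Let $\gamma=\max\{2560\kappa R_T,E_T\}/T$. We must show that $\Psi_T\le19\gamma T$. Since $\Psi_T\le T$, we may assume $\gamma\le1/2$. Let $n=\lceil4k^4\chi/\gamma\rceil$ and $m=\lfloor T/n\rfloor$. From $\gamma T\ge E_T$ we get $k\Gamma n/T\le\rho^2/4$, and in particular $m\ge T/(2n)$. Define
\[
F=1280\,\kappa\gamma\Big(R_T-\frac1m\sum_{j=0}^{m-1}U_{jn}\Big)~.
\]
This function is convex, with values in $[0,D]$ for $D=\gamma^2T$. Whenever Lemma~\ref{l:block} applies, we can average its conclusion over $t=0,n,\dots,(m-1)n$. Since $U_0=0$ and $U_{mn}/m\le2nR_T/T\le\gamma n/(1280\kappa)$, this gives
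\begin{equation}\label{eq:gain}
\E F(y+V\sigma)-F(y)\ge\gamma^2n~.
\end{equation}

Form $f_c$ and $g_c$ from $F$. Let $x$ be near $c$, and let $H=\nabla^2g_c(x)$. We claim that $v_{2\gamma}(x,H)<2$. Suppose not, and take $V$ from Lemma~\ref{l:block}. Since $H\succeq\lambda\nabla^2\beta(x)$,
\[
\|V\sigma\|_x^2\le k\tr(V^\top HV)/\lambda\le k\Gamma n/T\le\rho^2/4~.
\]
Also $\|Y_{c,x}-x\|_x\le\tau$, so Eq.~(\ref{eq:gain}) applies to every value of $y=Y_{c,x}$. Taking expectations gives
\[
\E f_c\Big(x+\frac{V\sigma}{1-\tau}\Big)-f_c(x)\ge\gamma^2n~.
\]
However, Lemma~\ref{l:smooth}(a) gives $\nabla^2f_c\preceq\frac32H$ within local distance $\rho$ of $x$. By Taylor's theorem, the left-hand side is at most $\frac34(1-\tau)^{-2}\gamma^2n<\gamma^2n$. This contradiction proves the claim.

We can now apply Lemma~\ref{l:smooth}(b), with $2\gamma$ in place of $\gamma$. The resulting function satisfies $v_{2\gamma}(x,\nabla^2\widetilde F(x))\le16$ on $\X'$. Since $1/T\le\gamma$, a $2\gamma$-scheme at $(1-1/T)x+x_0/T$ is a $3\gamma$-scheme at $x$. Hence
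\[
x\mapsto64\,\widetilde F\big((1-1/T)x+x_0/T\big)
\]
is $3\gamma$-admissible. It follows that $\Lambda_{3\gamma}^2\le256\gamma^2T$, and so $\Psi_T\le3\gamma T+16\gamma T$.
\end{proof}

\section{Proof of Thm.~\ref{th:dual}}

\emph{The upper bound on $M_\gamma$.} Let $F$ be $\gamma$-admissible, consider a step from $x$ to $x+V\sigma$, and let $f(\xi)=F(x+V\xi)$. Let $\xi$ be uniform on $[-\frac12,\frac12]^d$. Jensen's inequality, convexity and integration by parts give, in turn,
\[
\E f(\sigma)-f(0)\ge\E[f(2\xi)-f(\xi)]\ge\E\inner{\nabla f(\xi),\xi}=\E\sum_i\frac{1/4-\xi_i^2}2\,\partial_{ii}f(\xi)~.
\]
The vector with coordinates $\xi_i'=\xi_i-\mathrm{sign}(\xi_i)/2$ is also uniform. For each $i$, one of $|\xi_i|$ and $|\xi'_i|$ is at most $1/4$, so its weight in the sum is at least $3/32$. Let $H_1,H_2$ be the Hessians of $F$ at $x+V\xi$ and $x+V\xi'$, and let $H=(H_1^{-1}+H_2^{-1})^{-1}$. Then $H\preceq H_1$ and $H\preceq H_2$, and parts (a) and (c) of Lemma~\ref{l:basic} give $v_\gamma(x,H)\le8$. Averaging the bounds for $\xi$ and $\xi'$, we get
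\[
\E F(x+V\sigma)-F(x)\ge\tfrac3{64}\E\tr(V^\top HV)\ge\tfrac3{512}W_\gamma(x,V)~.
\]
Summing along a walk gives $M_\gamma\le171(\sup F-\inf F)$.

\emph{The lower bound on $M_\gamma$.} Assume $M_\gamma<\infty$, and let $U(x)\in[0,M_\gamma]$ be the supremum over walks that start at $x$. Concatenating walks gives
\[
U(x)\ge W_\gamma(x,V)+\E U(x+V\sigma)~.
\]
So $U$ is bounded and midpoint concave, hence concave. Fix $s\in(0,1)$, and let $Z$ have a smooth density with compact support in $\inte\X$. Define
\[
F(x)=-\frac{\E U((1-s)x+sZ)}{2(1-s)^2}~.
\]
A $\gamma$-scheme at $(1-s)x+sZ$ is a $(\gamma+s)$-scheme at $x$. Applying the inequality for $U$ to vanishingly small multiples of $V$ therefore gives $\tr(V^\top\nabla^2F(x)V)\ge W_{\gamma+s}(x,V)$ for every $V$.

The set $\{H\succ0:v_{\gamma+s}(x,H)\le1\}$ is nonempty, convex and closed under adding positive semidefinite matrices. By separation, $\nabla^2F(x)$ lies in its closure. So $F+r|\cdot|^2$ is $(\gamma+s)$-admissible for every $r>0$, and $\Lambda_{\gamma+s}^2\le M_\gamma/(2(1-s)^2)$. Lemma~\ref{l:basic}(a) with $y=y'=x$ gives $\Lambda_\gamma^2\le(1+s/\gamma)\Lambda_{\gamma+s}^2$. Letting $s\to0$ completes the proof. \qed

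\section{Proofs of the corollaries in Sec.~\ref{sec:appl}}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
Here $\kappa=1$, $k=d+1$ and $\chi\le4k^2/\epsilon^2$. The unit ball of $\|\cdot\|$ is $(\X-\X)/\epsilon$, so we put $\gamma=\epsilon\delta$. An unbiased estimate has the form $g\,\ell(A)$, with $\E g=0$ and $\E[gA^\top]=I$. Its second moment is largest for $\ell\equiv1$. For $A\sim p$, the best choice is $g=\Cov(p)^{-1}(A-\bar p)$. Hence
\[
v_\gamma(x,H)=\inf_p\tr\big(H^{-1}\Cov(p)^{-1}\big)~.
\]
The identity $\|Q^{-1/2}V\|_{\tr}^2=\inf_{H\succ0}\tr(H^{-1}Q^{-1})\tr(V^\top HV)$ now shows that $M_\gamma=M_\delta(\A)$. The claim follows from Corollary~\ref{cor:main} and Thm.~\ref{th:dual}. The minimum with $T$ can be dropped, because a quadratic regularizer with a Kiefer--Wolfowitz design gives $\Lambda_\epsilon\le d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:balls}]
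It suffices to show that $M_\delta(\A)\asymp\sum_ir_i^2\log(1/\delta)$ for $\delta\le1/(2m)$, and for this we may take $\epsilon=1$. Write points of $\X$ as $(q_i,y_i)_{i\le m}$, where $q$ is a probability vector, $y_i=q_iu_i$ and $|u_i|\le1$.

\emph{A regularizer.} Let $F=\sum_ir_i^2\beta_i$, where $\beta_i=-\log(q_i^2-|y_i|^2)$. Draw $i\sim q$ and play $u_i+h$ in ball $i$. Here $h$ is uniform on the unit sphere of the inner product $\inner{\cdot,\cdot}_i$ given by the Hessian of $-\log(1-|u|^2)$ at $u_i$, following \cite{AHR}. An unbiased estimate of the loss is the functional
\[
(q',y')\mapsto\frac{\ell(A)}{q_i}\big(q_i'+r_i\inner{h,y_i'-q_i'u_i}_i\big)~.
\]
Suppose that $(q_i',y_i')$ has local norm at most $1$ for $\beta_i$. Then $|q_i'|\le q_i$. Since $(q_i,y_i)$ has local norm $\sqrt2$, we also have $\|y_i'-q_i'u_i\|_i\le(1+\sqrt2)q_i$. So the estimate has dual local norm at most $4$ for $F$. Now shrink $\X$ by a factor $1-\delta$ towards the point with $q_i=1/m$ and $y_i=0$. On the shrunken set, $0\le F\le2\sum_ir_i^2\log(m/\delta)$. This gives the upper bound.

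\emph{A walk.} Let $S=\sum_i(r_i-1)^2$, fix $q_i=(r_i-1)^2/S$, and start from $u_i=0$. At step $j$, let $V_j$ have $r_i-1$ orthogonal columns in block $i$. Each is orthogonal to $u_i$ and has squared length $q_i^22^{-j-1}/(r_i-1)$. Then $1-|u_i|^2=2^{-j}$ before step $j$.

Write the nonzero columns as $s_lo_l$, with orthonormal $o_l$, and let $t_l=o_l^\top\Cov(p)o_l$. The affine function $\phi(q',y')=1-\sum_i\inner{y_i',u_i}$ takes values in $[0,2]$, and $\phi(X_j)=2^{-j}$. For an action $a$ given by a point $u$ of ball $i$, we have $\sum_l\inner{o_l,a}^2\le|u-u_i|^2\le2\phi(a)$. So as long as $2^{-j}\ge\delta$, every allowed $p$ has $\sum_lt_l\le2(2^{-j}+2\delta)\le6\cdot2^{-j}$.

For a matrix $O$ with orthonormal columns we have $O^\top Q^{-1}O\succeq(O^\top QO)^{-1}$, and for $B\succ0$ we have $\tr B^{-1/2}\ge\sum_lB_{ll}^{-1/2}$. These two facts and H\"older's inequality give
\[
\|\Cov(p)^{-1/2}V_j\|_{\tr}^2\ge\Big(\sum_l\frac{s_l}{\sqrt{t_l}}\Big)^2\ge\frac{\big(\sum_ls_l^{2/3}\big)^3}{\sum_lt_l}\ge\frac S{12}~.
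\]
There are at least $\log_2(1/\delta)$ such steps.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lap}]
Subtracting the anchor leaves bandit feedback on the ellipsoid $\ell^\top L\ell\le C^2$, inside the subspace $\sum_i\ell_i=0$ or $\ell_j=0$. So $\kappa=1$. By homogeneity we may take $C=1/\sqrt K$. Then $\epsilon\le1$, and both $\chi$ and $1/\epsilon$ are polynomial in $K$.

Negative entropy with importance weighting gives $\Lambda_\gamma^2\le\max_\ell|\ell|^2\log K$ for all $\gamma$. The maximum is $C^2/\lambda_2(L)$ for the first anchor and $C^2/\mu_j$ for the second. This proves both upper bounds.

For the lower bound, use the coordinates $i\ne j$, so that $\A$ consists of $0$ and the basis vectors $e_i$. Fix an allowed $\ell$ with $|\ell|^2=C^2/\mu_j$. An unbiased estimate $g\,\ell(A)$ must satisfy $\E[g\mathbf 1_{A=e_i}]=e_i$. If $A\sim p$, its second moment is therefore at least
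\[
\sum_{i\ne j}\frac{\ell_i^2(H^{-1})_{ii}}{p_i}\ge\Big(\sum_{i\ne j}|\ell_i|H_{ii}^{-1/2}\Big)^2~.
\]
Let $b_i=\ell_i^2/|\ell|^2$. If $v_\gamma(x,H)\le1$, then H\"older's inequality gives $\sum_ib_i^2H_{ii}\ge\big(\sum_i(b_i|\ell_i|)^{2/3}\big)^3=|\ell|^2$. The one-step walk from $x_i=b_i/4+1/(4K)$ with $V=\mathrm{diag}(b)/4$ thus shows that $M_\gamma\ge|\ell|^2/16$ for every $\gamma$. Corollary~\ref{cor:main} and Thm.~\ref{th:dual} complete the proof.
\end{proof}

\end{document}
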